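# Two-Pass Fingerprints for Highly Similar Streams with Repeated Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

If two streams have no repeated items and Jaccard similarity at least $1-\alpha$, the similarity can be estimated within $\epsilon$ from fingerprints computed in about $\alpha^2/\epsilon^2$ bits of memory. We ask whether this quadratic saving survives when items repeat. Suppose that at most a $\beta$ fraction of the distinct items have different counts in the two streams, where $\epsilon\le\alpha\le\beta$. Suppose also that counts are at most $M$, and that the number of distinct items is known up to a constant factor. We give a fingerprint that reads each stream twice, in isolation from the other, and uses
$$O\Big(\frac{\alpha\beta}{\epsilon^2}\,(1/\beta)^{o(1)}\log^3\frac{2M}{\epsilon}+\log u\Big)$$
bits over a universe of size $u$. For $\epsilon\le\alpha/130$ and large enough streams, one pass requires $\Omega(\alpha/\epsilon^2)$ bits and $p$ passes require $\Omega(\alpha\beta/(p\epsilon^2))$, even when $M=2$. Thus for $\beta=\alpha$ the saving is lost in one pass, and a second pass restores it up to subpolynomial and logarithmic factors. The construction makes the two fingerprints act as the two servers of a private information retrieval protocol. Conversely, every two-pass fingerprint for this problem yields such a protocol with bounded error.

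## 1. Introduction

A fingerprint is a short summary of a stream, computed once and later compared with the summaries of other streams. It is made without knowing which comparisons will be requested. A basic quantity to estimate from two fingerprints is the Jaccard similarity $J(A,B)=|A\cap B|/|A\cup B|$ of the sets of items in the two streams.

Bachrach and Porat [2] showed that this task becomes much cheaper when the similarity is known to be at least $t=1-\alpha$. Up to logarithmic factors, their fingerprint achieves error $\epsilon$ with $\alpha^2/\epsilon^2$ bits, whereas sampling needs $\alpha/\epsilon^2$. It adds items with random signs into counters, so that common items cancel when two fingerprints are subtracted.

This requires each item to arrive once. In the motivating applications items repeat: a web page reuses words, and a user replays songs. The counters then measure differences between counts, and they cannot tell a count that went from 0 to 1 from a count that went from 1 to 2. Only the first change affects $J$. Removing the repeats beforehand means remembering the sampled items, which takes the memory that the method was meant to save.

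In this paper we determine how much of the saving remains. With one pass none of it does, even if one stream is the other followed by a few more items. With two passes almost all of it returns, provided that most counts agree. Near duplicate documents have this property, since $k$ word edits change the counts of at most $2k$ words.

A second pass would obviously help if the streams were processed together: one would find the differing items in the first pass and count them in the second. A fingerprint cannot do this, because the differing items are unknown until both passes are over. Instead, each stream uses *its own first-pass counters as the seed of its sign function* in the second pass. Two streams that differ in one item then use two related sign functions. We arrange that the relation reveals that item's count, whichever item it is.

**Preliminaries and Paper Outline:** Streams consist of items from $[u]=\{1,\dots,u\}$. We denote the count vectors of two streams by $f,g$ and their supports by $A,B$. We write $\|f-g\|_0$ for the number of items whose counts differ. For $0<\alpha\le\beta\le1$, the streams are *$(\alpha,\beta)$-similar* if
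$$|A\triangle B|\le\alpha|A\cup B|\qquad\text{and}\qquad\|f-g\|_0\le\beta|A\cup B|.$$
The first condition says that $J\ge1-\alpha$. Without repeats it implies the second with $\beta=\alpha$. With $\beta=1$ the second condition is empty.

A *$p$-pass fingerprint with memory $s$* reads a single stream $p$ times and keeps at most $s$ bits between items. Its final state is the fingerprint. All streams use the same random choices, which the estimator also knows. These choices are free in our lower bounds, and we count their storage in our construction.

The *similarity problem* is to output $J(A,B)\pm\epsilon$ with probability at least $3/4$, for every $(\alpha,\beta)$-similar pair with counts at most $M$ and $n\le|A\cup B|\le8n$. As in [2], the rough size $n$ is given. Section 4.2 removes this assumption at the cost of a factor $O(\log u)$.

Logarithms are binary. For a sufficiently large absolute constant $C$, put
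$$E(x)=2^{C\sqrt{\log(4x)\log\log(4x)}},$$
so that $E(x)=x^{o(1)}$ as $x\to\infty$.

Section 3 reduces the similarity problem to recovering both counts of every item on which two streams differ. Section 4 solves that problem in two passes (Theorem 2) and derives our main bound (Theorem 3). Section 5 proves the lower bounds (Theorem 4) and the converse reduction from private information retrieval (Theorem 5).

## 2. Related Work

Min-wise hashing [4] is unaffected by repeats. The $b$-bit variant [17] and the Odd Sketch [20] compress its output, the latter specifically for high similarity. On a stream with repeats, both maintain the uncompressed samples until the stream ends. MaxLogHash [25] shortens each of these registers, but their number remains of order $\alpha/\epsilon^2$. The counters of [2], which descend from [1], need no samples but do not allow repeats. Table 1 summarizes the comparison.

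| | Repeats | Passes | Memory |
|---|---|---|---|
| This paper, construction | yes | 2 | $(\alpha\beta/\epsilon^2)\,E(1/\beta)$ |
| This paper, lower bound | yes | 1 | $\Omega(\alpha/\epsilon^2)$ |
| This paper, lower bound | yes | $p$ | $\Omega(\alpha\beta/(p\epsilon^2))$ |
| Min-wise methods [4, 17, 20, 25] | yes | 1 | $\alpha/\epsilon^2$ |
| Bachrach and Porat [2] | no | 1 | $\alpha^2/\epsilon^2$ |

Table 1: Memory for the similarity problem. Upper bounds omit logarithmic factors.

For example, take $\beta=\alpha$ and $\epsilon=\alpha/130$, with $u$ and $M$ polynomial in $1/\alpha$. One pass then needs $\Omega(1/\alpha)$ bits, while two passes need only $(1/\alpha)^{o(1)}$.

Sketches that recover the mismatching symbols of two strings are known [19], but they receive each symbol whole, whereas a count arrives in increments. Guha, Indyk and McGregor [11] showed that a broad class of distances which are not functions of $f-g$ cannot be approximated in small space in one pass.

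Our main tool comes from two-server private information retrieval (PIR) [5]. Lemma 1 uses the set system of Frankl and Wilson [9], in the role played by Grolmusz's matching vectors [10] in the protocol of Dvir and Gopi [8]. The cancellation in Lemma 2 is an integer version of their decoding; see also [18]. Our contribution is to obtain the two correlated queries from two streams that never meet, with no user who knows the index. Henzinger, Pyne and Ragavan [13] recently applied matching vectors to a different small-space problem, catalytic tree evaluation. A recent preprint [23, Theorem 22] reduces the communication of two-server PIR on $N$ bits to $2^{O((\log\log N)^2)}$. We discuss it in Section 5.2.

The lower bounds of Theorem 4 use established methods. The one-pass bound adapts [14] and is close to the bound of [22]. The multi-pass bound composes a gap problem with set disjointness, as is done in [7, 24]. We derive the form we need from [3, 12].

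## 3. Jaccard Similarity Using Count Recovery

**Definition 1** (Recovery fingerprint). A *recovery fingerprint* with parameters $(u,M,m,K,\delta)$ has the following guarantee. Let two streams over $[u]$ have counts at most $M$, with $|A\cup B|\le m$ and $\|f-g\|_0\le K$. Then, with probability at least $1-\delta$, their fingerprints yield the list of all triples $(i,f_i,g_i)$ with $f_i\ne g_i$.

We use the algorithm of Kane, Nelson and Woodruff [15]. In one pass it estimates the number of distinct items within a factor $1\pm\eta$, with any fixed confidence, using $O(\eta^{-2}+\log u)$ bits and constant time per item.

**Theorem 1** (Similarity from recovery). *Let $\epsilon\le\alpha\le\beta$, and let $c$ be a large absolute constant. Put $K=\lceil c^2\alpha\beta/\epsilon^2\rceil$ and $m=K/\beta$. A two-pass recovery fingerprint with parameters $(\lceil12m^2\rceil,M,m,K,1/24)$ and memory $s$ gives a two-pass fingerprint for the similarity problem with memory $s+O(\alpha^2/\epsilon^2+\log(u/\epsilon))$.*

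*Proof.* Let $\pi$ be the smallest power of two that is at least $\min\{1,c\alpha/(\epsilon^2n)\}$. Sample the items of $[u]$ with probability $\pi$ using a pairwise independent hash, keeping all occurrences of a sampled item. Rename the sampled items by a universal hash into $[\lceil12m^2\rceil]$ and feed them to the recovery fingerprint. Also run [15] on the whole stream with $\eta=\epsilon/(8\alpha)$, obtaining estimates $\hat a,\hat b$ of $|A|,|B|$.

Write $D=|A\triangle B|$ and $V=|A\cup B|$. Let $\hat D$ be $1/\pi$ times the number of sampled items of $A\triangle B$. It has mean $D$ and variance $D(1-\pi)/\pi\le8\epsilon^2n^2/c$. For large $c$, each of the following six events fails with probability at most $1/24$.

1. $|\hat D-D|\le\epsilon n/8$. This follows from Chebyshev's inequality.
2. At most $K$ items with different counts are sampled. Their expected number is at most $16c\alpha\beta/\epsilon^2$.
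3. At most $m$ items of $A\cup B$ are sampled. Their expected number is at most $16c\alpha/\epsilon^2$.
4. Given event 3, the renaming is injective on these items.
5. Given events 2–4, the recovery succeeds.
6. Both $\hat a$ and $\hat b$ have relative error at most $\eta$.

Suppose that all six hold. We compute $\hat D$ by counting the recovered triples in which one count is zero. Since $V=(|A|+|B|+D)/2$, the estimator $\hat V=(\hat a+\hat b+\hat D)/2$ satisfies
$$|\hat V-V|\le\Big(\eta+\frac{\epsilon}{16}\Big)V\le\frac{3\epsilon}{16\alpha}V\le\frac3{16}V.$$
Using $D/V\le\alpha$, we get
$$\Big|\frac{\hat D}{\hat V}-\frac DV\Big|\le\frac{|\hat D-D|+\alpha|\hat V-V|}{\hat V}\le\frac{\epsilon/8+3\epsilon/16}{13/16}<\epsilon.$$
We output $1-\hat D/\hat V$. The two hashes take $O(\log(u/\epsilon))$ bits. □

## 4. Fingerprints for Count Recovery

We first build a deterministic block that handles a single differing item. We then use hashing to separate $K$ differing items into different blocks.

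### 4.1. Two-Pass Block Fingerprint

**Lemma 1** (Item vectors). *Let $x\ge1$ and $N=\lceil x\rceil$. For some $d\le E(x)$ there are explicit vectors $v_1,\dots,v_N\in\{0,1\}^d$ and $a_1,\dots,a_N\in\mathbb Q^d$ such that:*

1. *$\langle v_i,v_i\rangle$ is odd and $\langle a_i,v_i\rangle=1$;*
2. *for $j\ne i$, either $\langle v_i,v_j\rangle$ is even or $\langle a_i,v_j\rangle=0$.*

*Proof.* Let $q\ge2$ be the least power of two with $q^{q^2-1}\ge N$, and let $w=q^2-1$. Write each $j\in[N]$ as a distinct word $(j_1,\dots,j_w)\in[q]^w$, and put $I_j=\{(l,j_l):l\in[w]\}$. The coordinates of our vectors are the $(q-1)$-element subsets $T$ of $[w]\times[q]$. Set $v_j(T)=1$ exactly when $T\subseteq I_j$.

There are $d=\binom{wq}{q-1}\le q^{3q}$ coordinates. The minimality of $q$ gives $q^2\log q=O(\log 4x)$. Hence $(q\log q)^2=O(\log 4x\cdot\log\log 4x)$, and $d\le E(x)$.

Let $s=|I_i\cap I_j|$, so that $\langle v_i,v_j\rangle=\binom{s}{q-1}$. By Lucas' theorem this is odd exactly when $s\equiv-1\pmod q$. That holds for $j=i$, where $s=w$. For $j\ne i$ it holds only at the $q-1$ values
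$$s=q-1,\ 2q-1,\ \dots,\ (q-1)q-1.$$
Let $R(s)=\sum_{r=0}^{q-1}c_r\binom sr$ be the rational polynomial that vanishes at these values and has $R(w)=1$. Define
$$a_i(T)=\sum_{r=0}^{q-1}c_r\binom{|T\cap I_i|}{r}\Big/\binom{w-r}{q-1-r}.$$
Each $r$-element subset of $I_i\cap I_j$ lies in $\binom{w-r}{q-1-r}$ of the sets $T\subseteq I_j$. Therefore
$$\sum_{T\subseteq I_j}\binom{|T\cap I_i|}r=\binom sr\binom{w-r}{q-1-r},$$
and $\langle a_i,v_j\rangle=R(s)$. Both properties follow. □

**Definition 2** (Block fingerprint). Consider a stream over $[N]$. For $e=0,\dots,\lfloor\log M\rfloor$, the block keeps integer vectors $Z$ and $S_e$ of length $d$, initially zero.

1. In the first pass, on item $j$, add $v_j$ to $Z$.
2. Let $z_e=\lfloor Z/2^e\rfloor\bmod2$, taken coordinatewise.
3. In the second pass, on item $j$, add $(-1)^{\langle z_e,v_j\rangle}v_j$ to $S_e$, for every $e$.

The result depends only on the count vector $x$, so we write $Z(x)$, $z_e(x)$ and $S_e(x)$. Let $\mathbf 1_i$ denote the $i$th unit vector.

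**Lemma 2** (Recovering one pair of counts). *Let $x,y$ be count vectors with $y=x+\Delta\mathbf 1_i$ and $0<|\Delta|\le M$. Let $2^e$ be the largest power of two dividing $\Delta$. Then*
$$x_i+y_i=\big|\langle a_i,\;S_e(x)-S_e(y)\rangle\big|.$$

*Proof.* We have $Z(y)=Z(x)+\Delta v_i$, so
$$\lfloor Z(y)/2^e\rfloor=\lfloor Z(x)/2^e\rfloor+(\Delta/2^e)v_i.$$
As $\Delta/2^e$ is odd, $z_e(y)\equiv z_e(x)+v_i\pmod2$. Writing $\sigma_j=(-1)^{\langle z_e(x),v_j\rangle}$, we obtain
$$\langle a_i,S_e(x)-S_e(y)\rangle=\sum_j\sigma_j\Big(x_j-(-1)^{\langle v_i,v_j\rangle}y_j\Big)\langle a_i,v_j\rangle.$$
For $j\ne i$ we have $x_j=y_j$, so by Lemma 1 one of the last two factors is zero. The term $j=i$ equals $\sigma_i(x_i+y_i)$. □

### 4.2. Combining Blocks

**Theorem 2** (Two-pass count recovery). *For $1\le K\le m\le u$ and $0<\delta\le1/2$, there is a two-pass recovery fingerprint with parameters $(u,M,m,K,\delta)$ and memory*
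$$O\big(K\cdot E(m/K)\cdot\log(K/\delta)\cdot\log(2M)\cdot\log(2uM)\big).$$

*Proof.* Let $P$ be the least prime above $\max\{u,2M\}$. In the first pass compute the power sums $\sum_if_i\,i^k\bmod P$ for $0\le k<2K$. Subtracting two fingerprints gives the power sums of $f-g$, and these determine $f-g$. Indeed, two distinct candidates would differ by a vector that is nonzero modulo $P$, has at most $2K$ nonzero entries, and has vanishing power sums. The Vandermonde determinant rules this out.

It remains to find $f_i+g_i$ for each differing item $i$. Let $N=\lceil m/K\rceil$, and keep $r=\lceil8\ln(K/\delta)\rceil$ independent tables. A table uses two independent universal hashes [6] to give each item a *bucket* in $[8K]$ and a *slot* in $[N]$. Each bucket runs the block of Definition 2 on the slots of the items it receives.

Call a table *good* for $i$ if no other differing item shares its bucket, and no other item of $A\cup B$ shares both its bucket and its slot. This fails with probability at most
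$$\frac K{8K}+\frac m{8KN}\le\frac14.$$
In a good table, the two count vectors of that bucket differ only at the slot of $i$, where they equal $f_i$ and $g_i$. We know $\Delta=g_i-f_i$, so Lemma 2 gives $f_i+g_i$.

We apply the formula of Lemma 2 in every table and take the majority value. By Hoeffding's inequality, more than half the tables are good for $i$ except with probability $e^{-r/8}\le\delta/K$. A union bound over $i$ proves correctness.

There are $8Kr$ blocks, each with $d(\lfloor\log M\rfloor+2)$ counters. On valid inputs every counter has absolute value at most $mM$, and on other inputs we let it overflow. The power sums take $O(K\log(2uM))$ bits and the hashes take $O(r\log 2u)$. □

**Fingerprint size analysis:** In Theorem 1 we have $K=O(\alpha\beta/\epsilon^2)$ and $m/K=1/\beta$, and the renamed universe has size $O(\epsilon^{-4})$. Substituting into Theorem 2 gives our main result.

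**Theorem 3** (Fingerprint for similar streams with repeats). *For $0<\epsilon\le\alpha\le\beta\le1$, the similarity problem has a two-pass fingerprint with memory*
$$O\Big(\frac{\alpha\beta}{\epsilon^2}\,E(1/\beta)\,\log^3\frac{2M}{\epsilon}+\log u\Big).$$

The median of $O(\log(1/\delta))$ copies has failure probability at most $\delta$.

If $n$ is unknown, we run one copy for each power of two $n\le u$, which multiplies the memory by $O(\log u)$. The copies share the estimates $\hat a,\hat b$, which are independent of the other random choices. These give $\max\{|A|,|B|\}$ within a factor $1\pm1/8$, and so identify a copy with $n\le|A\cup B|\le8n$.

An item that is not sampled costs $O(1)$ word operations. A sampled item costs time polynomial in $\epsilon^{-1}\log 2M$, and $\pi=O(1/(\epsilon^2n))$. For known $n$, the expected time per item is therefore $O(1)$ once $n$ exceeds a fixed polynomial in $\epsilon^{-1}\log 2M$.

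## 5. Limits on Fingerprints for Streams with Repeats

Each construction in this section has counts at most 2, uses at most $2n_0$ items, and has $|A\cup B|\ge n_0$, for some $n_0$. Replacing every item by $\lceil n/n_0\rceil$ distinct items preserves $J$ and $(\alpha,\beta)$-similarity. The constructions therefore apply to every $n\ge n_0$ and $u\ge4n$.

### 5.1. Memory Lower Bounds

Fix $0<\gamma\le1/2$ and $0\le\rho\le1/2$. The distribution $\mu_\rho$ on a pair of bits $(X,Y)$ first chooses a type:

- type $a$, with probability $(1-\gamma)/2$, where $X$ is uniform and $Y=0$;
- type $b$, with probability $(1-\gamma)/2$, where $X=0$ and $Y$ is uniform;
- type $c$, with probability $\gamma$, where $X,Y$ are uniform and equal with probability $(1+\rho)/2$.

We use three facts about the transcript $\Pi$ of a private-coin protocol. Here $h^2(P,Q)=1-\sum\sqrt{PQ}$ is the squared Hellinger distance.

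**(F1)** [12, eq. (10)] Let the input consist of independent pairs of type $c$, and let $P^\rho$ be the law of $\Pi$. Then $D_{KL}(P^\rho\|P^0)\le\rho^2I(\Pi;\text{input})$, with the information computed at correlation $\rho$.

**(F2)** [3] If $\Pi$ has law $P$ or $Q$ according to a fair bit, its mutual information with that bit is at least $h^2(P,Q)$.

**(F3)** [3] If $\Pi_{xy}$ is the law of $\Pi$ on inputs $x,y\in\{0,1\}$, then $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})$.

**Lemma 3** (Detecting a hidden correlation). *Let $\rho>0$. Alice and Bob receive the two halves of $k$ independent pairs, all drawn from $\mu_0$ or all from $\mu_\rho$. A protocol whose transcript identifies each case with probability at least $2/3$ communicates $\Omega(1/(\gamma\rho^2))$ bits.*

*Proof.* Let the protocol use $\ell$ bits. Fix its public coins so that the two transcript laws have total variation distance at least $1/3$. Let $V_j$ be the $j$th pair, $W_j$ its type, and $V_c$ the list of pairs of type $c$. All information quantities are computed under $\mu_\rho$.

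Given $W$, the players can generate the pairs of types $a$ and $b$ privately. So (F1), convexity of divergence and Pinsker's inequality give
$$\rho^2I(\Pi;V_c\mid W)=\Omega(1).$$
We show that $I(\Pi;V_c\mid W)=O(\gamma\ell)$.

A pair of type $c$ can be generated as one common uniform bit with probability $\rho$, and as two independent bits otherwise. Let $W'_j$ record the type, this choice, and the common bit if there is one. Given $W'_j$, the two bits of $V_j$ are independent. Put $Q_j=(V_{<j},W'_{-j})$ and $I_{j,\tau}=I(\Pi;V_j\mid Q_j,W_j=\tau)$. The chain rule gives
$$I(\Pi;V_c\mid W)\le\gamma\sum_jI_{j,c},\qquad \ell\ge I(\Pi;V\mid W')\ge\frac{1-\gamma}2\sum_j(I_{j,a}+I_{j,b}).$$
The first inequality uses that conditioning on further variables independent of $V_j$ cannot decrease the information about $V_j$.

It suffices to prove $I_{j,c}=O(I_{j,a}+I_{j,b})$. We do so for each value of $Q_j$, which is independent of $(W_j,V_j)$. With $Q_j$ fixed, the players can generate the later pairs privately, so $\Pi$ is a private-coin protocol on $V_j$. By (F2), (F3) and the triangle inequality, any two of the four laws $\Pi_{xy}$ have squared Hellinger distance $O(I_{j,a}+I_{j,b})$.

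Let $\bar\Pi$ be their mixture under type $c$. Each weight is at least $1/8$, so $\Pi_{xy}\le8\bar\Pi$. Hence
$$D_{KL}(\Pi_{xy}\|\bar\Pi)=O\big(\chi^2(\Pi_{xy}\|\bar\Pi)\big)=O\big(h^2(\Pi_{xy},\bar\Pi)\big)=O(I_{j,a}+I_{j,b}),$$
where the last step uses convexity of $h^2$. Averaging over $x,y$ bounds $I_{j,c}$. □

**Theorem 4** (Memory lower bounds). *Let $M\ge2$, $\epsilon\le\alpha/130$, $n\ge C'\alpha/\epsilon^2$ and $u\ge4n$, where $C'$ is a large absolute constant. For every $\beta\in[\alpha,1]$, a fingerprint for the similarity problem needs memory $\Omega(\alpha/\epsilon^2)$ with one pass, and $\Omega(\alpha\beta/(p\epsilon^2))$ with $p$ passes.*

*Proof. One pass.* Let $b=\lceil1/\alpha\rceil$, let $k$ be the largest odd integer below $(\alpha/(64\epsilon))^2$, and put $\ell=192k$ and $n_0=b\ell$. Alice holds $x_1,\dots,x_b\in\{\pm1\}^k$, and Bob wants the entry $x_{j,i}$. A single message that lets him succeed with probability $2/3$ needs $\Omega(bk)=\Omega(\alpha/\epsilon^2)$ bits, even with public coins [16].

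Using public uniform vectors $r_1,\dots,r_\ell\in\{\pm1\}^k$, Alice and Bob respectively form
$$L_1=\{(j',l,\operatorname{sign}\langle r_l,x_{j'}\rangle):j'\in[b],\,l\in[\ell]\},\qquad L_2=\{(j,l,r_{l,i}):l\in[\ell]\}.$$
The first stream is $L_1$, and the second is $L_1$ followed by $L_2$. Exactly $\ell\le\alpha n_0$ counts differ, so the streams are $(\alpha,\alpha)$-similar. Alice sends the state reached after $L_1$, and Bob obtains both fingerprints.

Here $J=1/(1+D/n_0)$, where $D=|L_2\setminus L_1|$ is binomial with $\ell$ trials and success probability $\frac12-x_{j,i}\theta$, for
$$\theta=2^{-k}\binom{k-1}{(k-1)/2}\ge\frac1{4\sqrt k}.$$
By Chebyshev's inequality, with probability at least $11/12$ the value $D$ lies on the side of $\ell/2$ determined by $x_{j,i}$, at distance at least $\ell/(8\sqrt k)$. The corresponding margin in $J$ is at least $1/(32b\sqrt k)\ge\alpha/(64\sqrt k)>\epsilon$. So Bob succeeds with probability at least $3/4-1/12=2/3$.

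*Several passes.* Put $\gamma=\alpha/(2\beta)$, $\rho=65\epsilon/\alpha$, $k=\lceil1536/(\gamma\rho^2)\rceil$ and $n_0=\lceil k/\beta\rceil=O(\alpha/\epsilon^2)$. Take an input of Lemma 3. In the first stream, Alice lists all $j\le k$ with $X_j=0$ and all $j$ with $k<j\le n_0$. Bob then lists all $j\le k$ with $Y_j=0$. The second stream lists $[n_0]$ once and is public.

At most $k\le\beta n_0$ counts differ, and $J=1-D/n_0$, where $D$ counts the indices with $X_j=Y_j=1$. The mean of $D$ is $\gamma k/4$ or $\gamma(1+\rho)k/4$, and its variance is at most $\gamma k/2$. With probability at least $11/12$ it is within $\gamma\rho k/16$ of its mean. In that case $D\le\gamma k\le\alpha n_0$, so the streams are $(\alpha,\beta)$-similar. Moreover, $J$ is on the correct side of the midpoint between its two means, with margin at least
$$\frac{\gamma\rho k}{16n_0}\ge\frac{\alpha\rho}{64}>\epsilon.$$
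The players compute the first fingerprint by exchanging $2p$ states of $s$ bits. Lemma 3 gives $2ps=\Omega(1/(\gamma\rho^2))=\Omega(\alpha\beta/\epsilon^2)$. □

Taking $\beta=1$ shows that some promise about the counts is necessary. Without one, no constant number of passes improves on sampling by more than logarithmic factors.

### 5.2. Relation to Private Information Retrieval

In one-round two-server PIR, both servers hold a database $y\subseteq[N]$. A user with an index $i$ sends one query to each server, and decides from the answers whether $i\in y$. Privacy is perfect if the law of each query is independent of $i$.

**Theorem 5** (PIR from fingerprints). *Suppose that the similarity problem with $\alpha=\beta=1/N$, $\epsilon=1/(5N)$ and $M=2$ has a two-pass fingerprint with memory $s$, for some $n\ge N$ and $u\ge4n$. Then $N$-bit databases have a one-round two-server PIR protocol with perfect privacy, error at most $1/3$, and communication $O(s+\log N)$.*

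*Proof.* For $x,y\subseteq[N]$, let $[y,x]$ be the stream that lists $y$, then $x$, then $N$ fixed additional items. Put $x'=x\triangle\{i\}$. The streams $[y,x]$ and $[y,x']$ differ in one count. Their similarity is $1$ if $i\in y$, and at most $1-1/(2N)$ otherwise. So their fingerprints decide whether $i\in y$ with probability at least $3/4$.

We first use public coins. They supply the fingerprint's random choices $\omega$ and independent uniform sets $r_0,r_1,\ldots\subseteq[N]$. Let $\phi(y)$ be the state after reading the prefix $y$ in the first pass. Each server finds the least $k\ge1$ with $\phi(y\triangle r_k)=\phi(r_0)$, and puts $y^*=y\triangle r_k$.

Given $\omega$, the set $r_0$ selects a fiber of $\phi$ with probability proportional to its size, and $y^*$ is uniform in that fiber. Thus $y^*$ is uniform and independent of $\omega$. The expectation of $k$ is the number of nonempty fibers, which is at most $2^s$. The servers give up if $k>24\cdot2^s$, which has probability at most $1/24$.

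The user privately chooses a uniform $x$. Starting from $\phi(r_0)$, the user completes the first pass once with $x$ and once with $x'$, and sends one resulting state to each server. Each server begins the second pass, reads $y^*$, and returns its state together with $k$. The user completes both second passes and obtains the fingerprints of $[y^*,x]$ and $[y^*,x']$. These decide whether $i\in y^*$, and $r_k$ then decides whether $i\in y$. The error is at most $1/4+1/24$.

We remove the public coins as in [21]. There are $N2^N$ pairs $(y,i)$, so by Hoeffding's inequality some list of $O(N)$ settings of the coins increases the error by at most $1/24$ for every pair. The user picks a random setting and includes its index in both queries. Each of $x,x'$ is uniform, so privacy is perfect. □

In the other direction, Section 4 accepts any protocol with shifted queries and linear answers, for counts below its modulus.

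**Proposition 1** (Other blocks). *Let $G$ be a finite abelian group, let $v_1,\dots,v_N\in G$, and let $\Lambda_z:\mathbb Z_P^N\to\mathbb Z_P^\ell$ be a linear map for each $z\in G$. Suppose that $x_i$ is always determined by $i$, $z$, $\Lambda_zx$ and $\Lambda_{z+v_i}x$. If $M<P$ and $N\ge m/K$, then Theorem 2 holds with $E(m/K)$ replaced by $M(\log|G|+\ell\log P)$, not counting the space needed to describe and evaluate the $v_j$ and $\Lambda_z$.*

*Proof.* Write $G$ as a product of cyclic groups and lift each $v_j$ to its vector of least nonnegative residues. The first pass computes $Z=\sum_jx_jv_j$ over the integers. For each $\Delta\in[M]$, the second pass computes $\Lambda_zx$, where $z$ is the image of $\lfloor Z/\Delta\rfloor$ in $G$. After exchanging the streams if necessary, we have $y=x+\Delta\mathbf 1_i$ with $\Delta>0$. The two streams then use $z$ and $z+v_i$, and
$$\Lambda_{z+v_i}x=\Lambda_{z+v_i}y-\Delta\Lambda_{z+v_i}\mathbf 1_i.$$
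So we learn $x_i\bmod P$, which determines $x_i$ in a good table. The rest of the proof of Theorem 2 is unchanged. □

By Theorem 5, replacing $E(1/\beta)$ in Theorem 3 by a polylogarithm would give one-round bounded-error PIR with polylogarithmic communication. This would improve on the bound $2^{O((\log\log N)^2)}$ of [23], the best we know of. Our factor corresponds to the earlier bound of [8]. We have not established that the protocol of [23] satisfies the hypothesis of Proposition 1, and we do not claim that $E(1/\beta)$ is optimal.

## 6. Conclusions

With repeated items, and in the range of Theorem 4, the memory needed to fingerprint highly similar streams is $\alpha/\epsilon^2$ for one pass and $\alpha\beta/\epsilon^2$ for any larger constant number of passes. Both statements are tight up to logarithmic factors and, in the second case, a factor $(1/\beta)^{o(1)}$. The two-pass fingerprint recovers both counts of every sampled differing item, although neither stream knew which items these would be.

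Some questions remain. Can $E(1/\beta)$ be lowered to $2^{O((\log\log(1/\beta))^2)}$ while keeping the dependence on $M$ polylogarithmic? Does a third pass reduce this factor? Can every linear two-server protocol be given shifted queries, so that Proposition 1 applies to all of them?
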